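# Learning Boolean Functions Incrementally with Fewer Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty's CDNF algorithm learns a Boolean function of $m$ variables with CNF size $c$ and DNF size $d$ from $O(cd)$ equivalence and $O(m^2cd)$ membership queries. Chen and Wang state the same bounds in an incremental model where $m$ is unknown. We give a randomized, always correct, polynomial-time algorithm for both models. It makes $O(cd)$ equivalence queries and an expected $O(w\,cd\log(c+d)+k\log m)$ other queries. Here $k$ is the number of relevant variables, and $w\le\min(k,c,d)$ is the least width of a DNF or CNF formula for the target. Given a SAT oracle, a second algorithm makes at most $c+d+1$ equivalence queries and an expected $O(k\,cd\log(c+d)+k\log m)$ other queries. Every learner needs $\Omega(cd)$ queries in total in the worst case.

## 1 Introduction

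In exact learning, an algorithm identifies an unknown Boolean function by questioning a teacher. The CDNF algorithm of Bshouty [6] does so in time polynomial in the number $m$ of variables, the CNF size $c$, and the DNF size $d$ of the target. It is used in verification to infer loop invariants and contextual assumptions. In these applications the variables may not be known in advance, and many of them may be irrelevant.

Chen and Wang [10] therefore introduced an incremental model. Its variables form an infinite sequence, and each query concerns a finite prefix of that sequence. Their main theorem states that a target over the first $m$ variables is learned with $O(m^2cd)$ membership, $O(mc)$ non-membership, and $O(cd)$ equivalence queries.

The factor $m^2$ is inherited from the classical algorithm. Each positive counterexample is moved toward a negative one, a variable at a time, until it reaches a local minimum. Since the target is not monotone, a rejected move may become possible later. The variables are therefore scanned again after every successful move. The method of Blum, Hellerstein, and Littlestone [4] restricts this walk to the $k$ relevant variables and gives $O(k^2cd+k\log m)$ membership queries in the classical model. The walk itself remains quadratic.

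We show that a local minimum is not needed. It suffices that all variables remaining at the end of the walk were indispensable at one common moment of the walk. A short random walk has many such moments, and each can be checked cheaply. The resulting algorithm RCDNF is always correct and runs in polynomial time. It makes $O(cd)$ equivalence queries on every run. The expected number of its membership and non-membership queries, counted together, is

$$O\bigl(w\,cd\log(c+d)+k\log m\bigr),$$

where $w\le\min(k,c,d)$ is the least width of any DNF or CNF formula for the target (Theorem 2). No parameter is given to the algorithm, and the bound holds in the classical model as well. When $c$ and $d$ are polynomial in $m$, the factor $m^2$ becomes $O(m\log m)$. If the target also has logarithmic width, it becomes $O(\log^2m)$. The variable ordering affects only the additive term.

Our second algorithm RCDNF+ reduces the number of equivalence queries from $O(cd)$ to $c+d+1$ (Theorem 3). It runs in polynomial time with a SAT oracle. Its other queries obey the bound above, with $w$ replaced by the larger of the DNF and CNF widths, which is at most $k$.

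We also prove that $\Omega(cd)$ queries are necessary in the worst case. When $c$ and $d$ are of the same order, a learner with polynomially many queries needs $\Omega(c+d)$ equivalence queries (Theorem 4). Finally, we show that an adversarial teacher can force the incremental algorithms printed in [10] to make exponentially many queries (Proposition 1). We compare with the bounds stated there, but do not rely on them.

Our conjectures and the count of their components come from the monotone theory [6]. Its quadratic walk is still used in recent work [11], and we know of no earlier subquadratic replacement for arbitrary targets. Deleting random batches of variables at a rate inverse to the width is used by Bshouty for *monotone* DNF formulae [7, Section 4.4]. Random sweeps through the satisfying valuations of a general DNF formula appear in Blum and Rudich [5] and in Alman, Nadimpalli, Patel, and Servedio [1]. These works also use the fact that a sensitive variable occurs in every satisfied term. Our contribution is the weaker stopping condition, together with a proof that a short walk meets it without monotonicity.

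If time is unrestricted and the parameters are known, the halving algorithm [2, 12] needs only $O(cd\log m)$ queries, all of them equivalence queries. It has a randomized implementation with an NP oracle [8]. Our improvement in the total number of queries thus concerns polynomial-time learning. The general technique of [9] for trading equivalence queries against membership queries saves a logarithmic factor. Using an NP oracle to choose informative membership queries, as RCDNF+ does, goes back to [8]. Subclasses such as decision trees can also be learned through multiplicity automata [3].

Section 2 fixes notation. Section 3 reviews the CDNF algorithm and weakens its stopping condition. Section 4 develops the new algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminary

Let $\mathbb B=\{\bot,\top\}$, let $x_1,x_2,\ldots$ be Boolean variables, and put $\mathbf x_\ell=\{x_1,\ldots,x_\ell\}$. A *point* is a finite set of variables. We identify it with the valuation that assigns $\top$ to its members and $\bot$ to all other variables. The symmetric difference of two sets is written $u\oplus v$. In asymptotic bounds, $\log t$ means $\max(1,\log_2t)$.

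The target $f$ depends on finitely many variables. We assume that it is not constant, since two equivalence queries detect constants. A variable is *relevant* if flipping it changes $f$ on some valuation. The *width* of a DNF formula is the largest number of literals in one of its terms. We use the following parameters.

- $m$ is the least number such that $f$ is a function over $\mathbf x_m$, and $k$ is the number of relevant variables.
- $d$ is the least number of terms in a DNF formula for $f$, and $c$ is the least number of clauses in a CNF formula for $f$.
- $w_\top$ and $w_\bot$ are the least widths of DNF formulae for $f$ and $\neg f$, respectively. These formulae may have any size. We put $w=\min(w_\top,w_\bot)$.

For the analysis, fix a DNF formula $\mathcal D_\top$ for $f$ with $d$ terms and a DNF formula $\mathcal D_\bot$ for $\neg f$ with $c$ terms.

**Lemma 1.** *We have $w_\top\le\min(k,c)$, $w_\bot\le\min(k,d)$, and $k\le cd$.*

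*Proof.* Both widths are clearly at most $k$. Let $T\in\mathcal D_\top$. For each $N\in\mathcal D_\bot$, the term $T$ contains the negation of a literal of $N$. Keep one such literal for each $N$ and delete the rest of $T$. The shortened term is implied by $T$ and still implies $f$. Thus $f$ has a DNF formula with $d$ terms of at most $c$ literals each. This gives $w_\top\le c$ and $k\le cd$. The bound on $w_\bot$ is symmetric. □

## 3 The CDNF Algorithm

A classical teacher for a target over $\mathbf x_n$ answers two kinds of queries. A *membership query* returns the value of $f$ at a point. An *equivalence query* presents a Boolean formula, called the conjecture. The answer is YES if the conjecture represents $f$, and otherwise a counterexample on which the two differ. Learning ends when an equivalence query is answered YES.

A set $Y$ is *opposite* for a point $a$ if $f(a\oplus Y)\ne f(a)$. A *support* consists of a point $a$, its *base*, and a family $R_a$ of sets opposite for $a$. It determines a DNF formula $H_a$ by

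$$H_a(u)=\top\quad\Longleftrightarrow\quad Y\subseteq a\oplus u\ \text{ for some }Y\in R_a .$$

The CDNF algorithm keeps supports whose bases satisfy $f(a)=\bot$, and it conjectures $\bigwedge_aH_a$. A negative counterexample becomes a new base. For a positive counterexample $v$ and a base with $H_a(v)=\bot$, the algorithm performs the *classical walk*. Starting from $X=a\oplus v$, it deletes single variables while keeping the set opposite, until no deletion is possible. The result is added to $R_a$. The walk takes at most $|X|^2$ queries.

**Theorem 1 ([6]).** *The CDNF algorithm learns a target over $\mathbf x_n$ in polynomial time with $O(n^2cd)$ membership and $O(cd)$ equivalence queries.*

We replace local minimality by the following condition.

**Definition 1.** Fix a base $a$. A set $Y$ is *anchored in* $X$ if there is a set $Z$ with $Y\subseteq Z\subseteq X$ such that

1. $Y$ and $Z$ are opposite for $a$; and
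2. $Z\setminus\{x\}$ is not opposite for $a$, for every $x\in Y$.

The classical walk returns an anchored set with $Z=Y$.

*Example.* Let $n\ge2$, and let $f$ over $\mathbf x_n$ be true exactly at the points $\mathbf x_1,\ldots,\mathbf x_n$. Take $a=\emptyset$ and $X=\mathbf x_n$. A walk that rescans from $x_1$ spends $\Theta(n^2)$ queries to reach the local minimum $\mathbf x_1$. Yet $\mathbf x_{n-1}$ is already anchored, with $Z=X$.

For a term $T$, let $T_a$ be the set of variables whose literals in $T$ are false at $a$. If $a\oplus Z$ satisfies $T$, then

$$T_a=\{x\in Z: x\text{ occurs in }T\}.\tag{1}$$

The next lemma shows that anchored sets make as much progress as local minima. We allow bases of both values for use in Section 4.4.

**Lemma 2.** *Suppose that a list of supports is built from the empty list by the following operations.*

- *Creation: add a base $v$ with $R_v=\emptyset$, where $H_a(v)=\top$ for every earlier base $a$ with $f(a)=f(v)$.*
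- *Extension: for a point $v$ and a base $a$ with $f(a)\ne f(v)$ and $H_a(v)=\bot$, add to $R_a$ a set anchored in $a\oplus v$.*

*Then there are at most $c$ bases of value $\bot$, each extended at most $d$ times. There are at most $d$ bases of value $\top$, each extended at most $c$ times.*

*Proof.* By symmetry, consider bases of value $\bot$. Suppose that a base $a$ and a point $v$ satisfy the same term $N\in\mathcal D_\bot$. Then $a\oplus Y$ satisfies $N$ for every $Y\subseteq a\oplus v$. No such $Y$ is opposite, so $H_a(v)=\bot$. Hence no two bases satisfy the same term of $\mathcal D_\bot$, and there are at most $c$ of them.

Now consider an extension of $a$ by $Y$, and take $Z$ from Definition 1. Choose $T\in\mathcal D_\top$ satisfied by $a\oplus Z$. Every $x\in Y$ occurs in $T$, since flipping $x$ in $a\oplus Z$ makes $f$ false. By (1),

$$Y\subseteq T_a\subseteq a\oplus v.$$

Before the extension, no member of $R_a$ was contained in $T_a$, because $H_a(v)=\bot$. Afterwards one is. This can happen only once for each of the $d$ terms. □

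## 4 Incremental Learning

We first show how to evaluate the target and obtain usable counterexamples without knowing $m$ (Section 4.1). We then find anchored sets by a random walk (Section 4.2). The two learning algorithms follow in Sections 4.3 and 4.4.

### 4.1 Incremental Teacher

The incremental teacher of [10] answers the following queries, for any length $\ell$ chosen by the learner. Here $u$ is a valuation over $\mathbf x_\ell$, and $G$ is a formula over $\mathbf x_\ell$.

- The *membership query* $\mathit{MEM}^\top_\ell(u)$ asks whether some completion of $u$ makes $f$ true.
- The *non-membership query* $\mathit{MEM}^\bot_\ell(u)$ asks whether some completion of $u$ makes $f$ false.
- The *equivalence query* $\mathit{EQ}_\ell(G)$ returns YES if $G$ represents $f$. Otherwise it returns the restriction to $\mathbf x_\ell$ of a valuation on which they differ.

Counterexamples may depend on the entire history, including the learner's past random choices. A valuation over $\mathbf x_\ell$ is *conflicting* if both of the first two queries return YES. This is possible only when $\ell<m$.

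The algorithms CDNF+ and CDNF++ of [10] run the classical walk with $\mathit{MEM}^\top_\ell$ in place of $f$. They increment $\ell$ only when a walk ends at its base. CDNF+ then restarts. CDNF++ extends its supports, assigning $\bot$ to the new variable in a base whenever a false completion remains. This test can overlook conflicts for a long time.

**Proposition 1.** *For every $n\ge1$, there are a target with $m=3n$ and $c,d\le2n+1$, and an incremental teacher, for which CDNF+ and CDNF++ make at least $2^n$ equivalence queries.*

*Proof.* Order the variables as $y_1,y'_1,\ldots,y_n,y'_n,z_1,\ldots,z_n$. Let $f$ be the exclusive-or of $y_i$ and $y'_i$ for the least $i$ with $z_i=\top$. Let $f$ be false if there is no such $i$. This decision tree has $2n$ true leaves and $2n+1$ false leaves.

For $\ell<2n$, every valuation is conflicting, so the teacher may always return the all-$\bot$ valuation. Both algorithms then reach $\ell=2n$. At that moment CDNF+ has no support, and CDNF++ has only the base $\emptyset$, with an empty family.

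At this length, $\mathit{MEM}^\top_{2n}$ computes the function $g$ that is true exactly when $y\ne y'$. Any valuation on which a conjecture differs from $g$ is a legal counterexample. Let the teacher return one whenever it exists. All bases then falsify $g$, while all walks end at points satisfying $g$. Thus $\ell$ remains $2n$ until a conjecture represents $g$.

In such a conjecture, each $H_a$ is implied by $g$. Every neighbor of $a$ satisfies $g$, and $H_a(u)$ is monotone in $a\oplus u$. Hence $H_a$ can be false only at $a$. Since $g$ has $2^n$ zeros, there must be $2^n$ bases. Each of them required an equivalence query. □

We avoid this difficulty by checking every evaluated point for a conflict. The learner keeps a length $\ell$, initially $1$, and a set $K\subseteq\mathbf x_\ell$ of relevant variables, initially empty. A point $u\subseteq\mathbf x_i$ is presented in a query of length $i$ as a valuation over $\mathbf x_i$.

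In Algorithm 1, *eval* computes $f$ at a point. The procedure *lift* turns a counterexample into a point within $K$. Its second loop is the binary search of [4].

```
eval(u):
1  while u is conflicting at length ℓ do ℓ ← 2ℓ
2  return the value b for which MEM^b_ℓ(u) returned YES

lift(G, u):                     // u was returned by EQ_ℓ(G)
3  b ← ¬G(u);  i ← ℓ
4  while eval(u) ≠ b do
5      by binary search, find i' with i ≤ i' < ℓ such that
           MEM^b_{i'}(u) = YES and MEM^b_{i'+1}(u) = NO
6      i ← i' + 1;  add x_i to u and to K
7  while eval(u ∩ K) ≠ b do
8      by binary search on a maximal chain from u ∩ K to u,
           find two consecutive points with different values
9      add the variable in which they differ to K
10 return u ∩ K
```

**Algorithm 1:** Evaluation and lifting

**Lemma 3.** *For $u\subseteq\mathbf x_\ell$, eval$(u)$ returns $f(u)$. If $G$ mentions only variables in $K$, then lift$(G,u)$ returns a point $v$ within the updated set $K$ such that $G(v)\ne f(v)$. Throughout a run, $\ell<2m$ and all variables in $K$ are relevant. Any $q$ calls to the two procedures by the learner cost $O(q+k\log m)$ membership and non-membership queries in total.*

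*Proof.* The length doubles only when $\ell<m$. Hence $\ell<2m$, and there are $O(\log m)$ doublings in the whole run. When line 1 ends, all completions of $u$ have the same value, which must be $f(u)$. Apart from doublings, an evaluation costs two queries.

The first loop of *lift* maintains $u\cup K\subseteq\mathbf x_i$ and $\mathit{MEM}^b_i(u)=\text{YES}$. This holds initially because $u$ is a counterexample. At line 5 we also have $\mathit{MEM}^b_\ell(u)=\text{NO}$, so the binary search succeeds. At length $i'$, the valuation $u$ has a completion of value $b$, and all such completions set $x_{i'+1}$ to $\top$. This variable is therefore relevant. It lies outside $K$, and line 6 preserves the invariant.

In the second loop, $f(u)=b\ne f(u\cap K)$. The search again finds a relevant variable outside $K$. The two loops together thus have at most $k$ iterations in the whole run. Each iteration costs $O(\log m)$ queries.

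The returned point has value $b$. It agrees with the original counterexample on the original set $K$, so $G$ has value $\neg b$ on it. □

### 4.2 Random Walks

Algorithm 2 searches for an anchored set. Its parameter $r$ is a guess for the width, and $h$ controls the length of the walk. Each test of whether a set is opposite uses one evaluation, since $f(a)$ is known.

```
attempt(a, X, r, h):            // X is opposite for a
1  X_0 ← X
2  for t = 0, ..., 18h − 1 do
3      choose S ⊆ X_t, including each variable
           independently with probability 1/(2r)
4      if X_t \ S is opposite for a then X_{t+1} ← X_t \ S
5      else X_{t+1} ← X_t
6  Y ← X_{18h}
7  choose τ uniformly from {0, ..., 16h − 1}
8  if |Y| ≤ r and no X_τ \ {x} with x ∈ Y is opposite for a
9  then return Y else fail
```

**Algorithm 2:** One random walk

Every $X_t$ is opposite for $a$. Line 8 therefore ensures that any returned set is anchored in $X$, with $Z=X_\tau$. An attempt uses at most $18h+r$ evaluations.

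The main step is to show that an attempt usually succeeds. A fixed set of variables is unlikely to survive many moments at which one of its members can be deleted. The final set $Y$ is not fixed in advance, and it can take exponentially many values. We use the last $2h$ steps to relate $Y$ to one of the $d$ fixed sets $T_a$.

**Lemma 4.** *Let $f(a)=\bot$, let $X$ be opposite for $a$, and let $r\ge w_\top$. Then attempt$(a,X,r,h)$ fails with probability at most*

$$\frac18+(d+|X|)\,e^{-h/(4r)}.$$

*The same holds for $f(a)=\top$, with $w_\bot$ and $c$ in place of $w_\top$ and $d$.*

*Proof.* The second statement is the first one applied to $\neg f$. Call $x\in X_t$ *loose* at time $t$ if $X_t\setminus\{x\}$ is opposite, and *tight* otherwise.

*Loose variables are likely to be deleted.* Suppose that $x$ is loose at time $t$. The point $a\oplus(X_t\setminus\{x\})$ satisfies a term $U$ that implies $f$ and has at most $r$ literals. If $S$ contains $x$ and no other variable of $U$, then $a\oplus(X_t\setminus S)$ also satisfies $U$, and the deletion is accepted. Conditioned on the history, $x$ is therefore deleted in this step with probability at least

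$$\frac1{2r}\Bigl(1-\frac1{2r}\Bigr)^{r}\ge\frac1{4r}.\tag{2}$$

*Fixed sets survive few exposures.* Say that a set $P$ is *exposed* at time $t<18h$ if $P\subseteq X_t$ and some member of $P$ is loose. It *survives* this exposure if $P\subseteq X_{t+1}$. Exposure is determined before $S$ is drawn. By (2), each exposure is survived with conditional probability at most $1-1/(4r)$. A set that does not survive is never exposed again. Hence a fixed set survives $h$ exposures with probability at most $e^{-h/(4r)}$.

Apply this bound to the $d$ sets $T_a$ with $T\in\mathcal D_\top$ and to the $|X|$ singletons in $X$. Except with probability $(d+|X|)e^{-h/(4r)}$, none of these sets survives $h$ exposures. Fix a walk with this property.

*Few early times are bad.* Call $t<16h$ *bad* if some variable of $Y$ is loose at time $t$, and choose one such variable $y_t$. Let $B$ be the number of bad times.

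Every variable of $Y$ survives all its exposures, so it is loose at fewer than $h$ times. In particular, it is tight at more than half of the $2h$ times $16h,\ldots,18h-1$. By averaging, there is a time $t^*$ in this range at which $y_t$ is tight for at least $B/2$ bad times $t$.

Choose $T\in\mathcal D_\top$ satisfied by $a\oplus X_{t^*}$. Every variable tight at time $t^*$ occurs in $T$. By (1), the set $T_a$ contains all these variables, and

$$T_a\subseteq X_{t^*}\subseteq X_{16h}.$$

Thus $T_a$ is exposed at $B/2$ or more times before $16h$, and it survives all these exposures. It follows that $B/2<h$.

The time $\tau$ is consequently bad with probability less than $2h/(16h)=1/8$. Suppose that it is not bad. Then every variable of $Y$ is tight at time $\tau$, and so occurs in every term that implies $f$ and is satisfied by $a\oplus X_\tau$. One such term has at most $r$ literals. Hence $|Y|\le r$, and the test in line 8 succeeds. □

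The learner knows neither the width nor the size of the target. Algorithm 3 handles both by doubling $r$. It also uses the serial number $j$ of the call, so that an underestimate of the size becomes less costly as learning proceeds.

```
descend(a, X):                  // the j-th call of the run
1  for r = 1, 2, 4, ... do
2      h ← the least power of two with h ≥ 4r · log₂(8 j² r²)
3      if h ≥ |X|² then return the result of the classical walk
4      if attempt(a, X, r, h) returns Y then return Y
```

**Algorithm 3:** Finding an anchored set

**Lemma 5.** *Suppose that a run makes at most $2cd$ calls descend$(a,X)$, each with $X$ opposite for $a$ and $|X|\le k$. Let $W\le c+d$ be an upper bound on $w_{\neg f(a)}$ for all these calls. Then every call returns a set anchored in $X$. The total number of evaluations is $O(k^2cd)$ on every run and $O(W\,cd\log(c+d))$ in expectation.*

*Proof.* Both ways of returning give an anchored set. A round costs at most $19h$ evaluations, including a round that performs the classical walk. The value of $h$ at least doubles between rounds, and attempts are made only while $h<|X|^2$. Each call therefore costs $O(|X|^2)$ evaluations.

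Condition on the history before the $j$-th call, and put

$$r_j=\max\bigl(W,\sqrt{2cd}/j\bigr).$$

Lemma 1 gives $\max(c,d)+|X|\le2cd$. By Lemma 4, a round with $r\ge r_j$ fails with probability at most

$$\frac18+\frac{2cd}{8j^2r^2}\le\frac14 .$$

The rounds up to and including the first one with $r\ge r_j$ cost $O(r_j\log(jr_j))$ in total. The $i$-th round after it is reached with probability at most $4^{-i}$ and costs $O(2^ir_j(i+\log(jr_j)))$. The expected cost of the call is thus $O(r_j\log(jr_j))$, which is $O(r_j\log(c+d))$. Finally,

$$\sum_{j\le2cd}r_j\le2W\,cd+\sqrt{2cd}\,\bigl(1+\ln(2cd)\bigr)=O(W\,cd).\qquad\square$$

### 4.3 The RCDNF Algorithm

Algorithm 4 combines these procedures. An empty conjunction is true, and an empty disjunction is false.

```
1  A ← ∅;  ℓ ← 1;  K ← ∅
2  loop
3      G ← ⋀_{a ∈ A} H_a
4      ask EQ_ℓ(G); if the answer is YES then return G
5      v ← lift(G, u), where u is the counterexample
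6      if G(v) = ⊤ then add v to A, with R_v ← ∅
7      else choose a ∈ A with H_a(v) = ⊥,
            and add descend(a, a ⊕ v) to R_a
```

**Algorithm 4:** One side of RCDNF

The RCDNF algorithm runs two copies of Algorithm 4, alternating their queries, and stops when either copy finishes. The first copy learns $f$. The second learns $\neg f$: its conjectures and its output are negated, and its membership and non-membership queries are exchanged.

**Theorem 2.** *Let $f$ be a nonconstant target over finitely many variables. With any incremental teacher, and without knowing any parameter of $f$, RCDNF always returns a formula for $f$ in time polynomial in $m$, $c$, and $d$. It makes at most $2cd+c+d+2$ equivalence queries. The total number of its membership and non-membership queries is*

$$O\bigl(w\,cd\log(c+d)+k\log m\bigr)$$

*in expectation, and $O(k^2cd+k\log m)$ on every run. The same bounds hold with a classical teacher over $\mathbf x_n$, with $n$ in place of $m$.*

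*Proof.* Consider the first copy. All bases and stored sets are contained in $K$. Its conjectures therefore mention only variables in $K$, and Lemma 3 gives $f(v)\ne G(v)$ after line 5. Line 6 is then a creation with $f(v)=\bot$, and line 7 is an extension with $f(v)=\top$.

By Lemma 2, there are at most $c$ creations and $cd$ extensions. The copy thus makes at most $cd+c+1$ equivalence queries. Each set passed to *descend* lies in $K$ and has at most $k$ elements. By Lemmas 3 and 5, the expected number of its other queries is

$$O\bigl(w_\top\,cd\log(c+d)+k\log m\bigr),$$

and that number is always $O(k^2cd+k\log m)$.

The second copy satisfies the same bounds with $c$ and $d$ exchanged and with $w_\bot$ in place of $w_\top$. Since the copies alternate, the total number of queries is at most one more than twice the number made by either copy. Taking the copy with the smaller width gives the stated expectation.

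The algorithm stops only after the teacher answers YES, so its output is correct. All valuations have length below $2m$, and each conjecture has at most $cd$ terms. The time between queries is therefore polynomial.

With a classical teacher, start from $\ell=n$. An evaluation is then one membership query, and the body of the first loop of *lift* is never executed. The rest of the argument is unchanged. □

Lemma 1 turns the expected bound into $O(\min(k,c,d)\,cd\log(c+d)+k\log m)$. On every run, the total number of queries also stays within the $O(m^2cd)$ stated in [10]. We count membership and non-membership queries together because RCDNF uses them symmetrically. Taken alone, its non-membership count may exceed the $O(mc)$ stated there.

### 4.4 The RCDNF+ Algorithm

Up to $cd$ counterexamples in Algorithm 4 serve to extend existing supports. A learner with a SAT oracle can find suitable points by itself.

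We keep bases of both values. A base $a$ predicts the value $f(a)$ wherever $H_a$ is false. If two bases predict different values at a point, one evaluation shows which of them should be extended. Algorithm 5 makes an equivalence query only when no such point remains.

```
1  A ← ∅;  ℓ ← 1;  K ← ∅
2  loop
3      for b ∈ {⊥, ⊤} do G_b ← ⋁_{a ∈ A, f(a) = b} ¬H_a
4      if some point v ⊆ K satisfies G_⊤ ∧ G_⊥ then
5          b ← eval(v)
6          choose a ∈ A with f(a) ≠ b and H_a(v) = ⊥
7          add descend(a, a ⊕ v) to R_a
8      else
9          ask EQ_ℓ(G_⊤); if the answer is YES then return G_⊤
10         v ← lift(G_⊤, u), where u is the counterexample
11         add v to A, with R_v ← ∅ and known value ¬G_⊤(v)
```

**Algorithm 5:** The RCDNF+ algorithm

**Theorem 3.** *Let $f$ be a nonconstant target over finitely many variables. With any incremental teacher, RCDNF+ always returns a formula for $f$ after at most $c+d+1$ equivalence queries. The total number of its membership and non-membership queries is*

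$$O\bigl(\max(w_\top,w_\bot)\,cd\log(c+d)+k\log m\bigr)$$

*in expectation, and $O(k^2cd+k\log m)$ on every run. Given a SAT oracle for line 4, it runs in time polynomial in $m$, $c$, and $d$. The same bounds hold with a classical teacher over $\mathbf x_n$, with $n$ in place of $m$.*

*Proof.* As before, all formulae mention only variables in $K$. The base required in line 6 exists because $v$ satisfies $G_{\neg b}$. Line 7 is thus an extension in the sense of Lemma 2.

At line 11, the formula $G_\top\wedge G_\bot$ is unsatisfiable and $G_\top(v)\ne f(v)$. If $f(v)=\top$, then $G_\top(v)=\bot$. If $f(v)=\bot$, then $G_\top(v)=\top$, and hence $G_\bot(v)=\bot$. In both cases $H_a(v)=\top$ for every base with $f(a)=f(v)$. Line 11 is therefore a creation.

By Lemma 2, there are at most $c+d$ creations and $2cd$ extensions. Every equivalence query except the last causes a creation. Lemmas 3 and 5, with $W=\max(w_\top,w_\bot)$, bound the other queries. The statements about time and classical teachers follow as in Theorem 2. □

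## 5 Lower Bounds

The bounds in this section apply to randomized learners with unlimited running time. A class *shatters* a set of points if every labeling of those points is realized by a member of the class. The following lemma adapts the VC-dimension bound of Maass and Turán [13] to incremental queries.

**Lemma 6.** *If a class shatters $N$ points, then every incremental learner makes an expected $\Omega(N)$ queries for some target in the class and some teacher.*

*Proof.* Order the points, fix one target for each labeling, and choose the labeling uniformly. The teacher answers a conjecture with the restriction of the first point on which it errs. If there is no such point, we regard the learner as finished. Fix the learner's random choices.

Call the index of a returned point a *record* if it exceeds all indices returned earlier. A record, together with its conjecture, determines all labels up to that index. If a later conjecture errs on a known label, the teacher's answer is already determined. Otherwise the answer is the next record, or the learner finishes if no record remains.

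A labeling on which the learner finishes within $q$ queries is thus determined by $q$ answer bits and a set of at most $q$ records. For $q=\lfloor N/10\rfloor$, the entropy bound shows that there are at most

$$2^q\sum_{i\le q}\binom Ni\le2^{0.57N}$$

such labelings. With probability at least $1-2^{-0.43N}\ge1/4$, the learner makes more than $N/10$ queries. Averaging over its random choices proves the lemma. □

**Theorem 4.** *For every incremental learner, each of the following holds with a suitable teacher.*

1. *For all $c,d\ge1$, some target over $O(c+d)$ variables with CNF size at most $c$ and DNF size at most $d$ requires an expected $\Omega(cd)$ queries.*
2. *For $m\ge2k$, some disjunction of $k$ variables from $\mathbf x_m$ requires an expected $\Omega(k\log(m/k))$ queries.*
3. *For every $p\ge1$, there is a target over $3p+1$ variables, with CNF size at most $8p$ and DNF size at most $p+1$, on which the following event has probability at least $1/2$: the learner makes more than $p$ equivalence queries or more than $2^{p-1}$ queries in total.*

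*Proof.* Identify $\mathbb B$ with $\{0,1\}$. Take variables $\alpha_1,\ldots,\alpha_p$ and $\beta_1,\ldots,\beta_{p-1}$, and put $\beta_0=0$ and $\beta_p=1$. Let $\Phi$ express the integer equations

$$\beta_i=\beta_{i-1}+\alpha_i\qquad(1\le i\le p).$$

Each equation needs at most five clauses. There are exactly $p$ solutions $\sigma_1,\ldots,\sigma_p$, where $\sigma_i$ sets $\alpha_i$ to $1$ and all other $\alpha$-variables to $0$.

(1) By negating targets if necessary, assume $c\ge d$. We may also assume $c\ge6$, since the claim is otherwise trivial. Put $q=\lfloor c/6\rfloor$ and $p=\min(d,q)$. For $E\subseteq\{1,\ldots,p\}\times\{1,\ldots,q\}$, define

$$f_E=\Phi\wedge\bigwedge_{j=1}^q\Bigl(y_j\vee\bigvee_{i:(i,j)\in E}\alpha_i\Bigr).$$

This formula has at most $5p+q\le c$ clauses. Under each $\sigma_i$ it becomes a single term, so its DNF size is at most $p\le d$. Consider the point that extends $\sigma_i$ and sets only $y_j$ to $0$ among the $y$-variables. It satisfies $f_E$ exactly when $(i,j)\in E$. These $pq=\Omega(cd)$ points are shattered, and Lemma 6 applies.

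(2) We use the shattered set of Littlestone [12]. Take $k$ disjoint blocks of $2^s$ variables, where $s=\lfloor\log_2(m/k)\rfloor$, and index each block by $s$-bit strings. For each block and bit position, take the point consisting of the variables in that block whose index has a $1$ in that position. The disjunctions with one variable from each block shatter these $ks$ points. Apply Lemma 6.

(3) Choose $e_1,\ldots,e_p\in\{0,1\}^p$ independently and uniformly. Let $g$ be true exactly at the valuations $(\sigma_i,y=e_i)$. It is represented by $\Phi$ and the $2p$ clauses

$$y_j\vee\bigvee_{i:e_i(j)=0}\alpha_i,\qquad\neg y_j\vee\bigvee_{i:e_i(j)=1}\alpha_i\qquad(1\le j\le p).$$

The target is $\neg z_1\vee(z_2\wedge g)$, where $z_1,z_2$ are the last two variables. Its CNF size is at most $7p+1$, and its DNF size is at most $p+1$. Every prefix that does not assign $z_1$ is conflicting, whatever the strings $e_i$ are.

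Consider the following simulated teacher, up to the $p$-th equivalence query. All strings are initially hidden. It answers membership and non-membership queries as if $g(\sigma_i,\cdot)$ were identically false for every hidden $e_i$. On the $i$-th equivalence query, it looks for the first $y$ such that the conjecture is true at $(\sigma_i,y,1,1)$, and returns the restriction of that valuation. If there is no such $y$, it uses $(\sigma_i,e_i,1,1)$. In either case it then reveals $e_i$.

A simulated answer can be illegal only if one particular string $y$, determined by the query, equals one particular hidden string. In the simulation, the hidden strings are independent of the history. Each answer is therefore illegal with probability at most $2^{-p}$. With probability at least $1/2$, none of the first $2^{p-1}$ simulated answers is illegal.

A real teacher follows the simulation for as long as it is legal. No simulated equivalence query is answered YES. Averaging over the strings gives the required target. □

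By part 1, the factor $cd$ in Theorems 2 and 3 cannot be removed from the total number of queries. In terms of $c$ and $d$, the leading term of Theorem 2 is within $O(\min(c,d)\log(c+d))$ of the worst-case optimum.

On the disjunctions of part 2, RCDNF makes an expected $O(k\log m)$ queries, which is optimal for $k\le\sqrt m$. By part 3, the equivalence count of RCDNF+ is optimal up to a constant factor among learners with polynomially many queries, when $c$ and $d$ are of the same order.

## 6 Conclusion

The CDNF algorithm does not need local minima. Anchored sets give the same progress, and a random walk finds them at an amortized expected cost of $O(w\log(c+d))$ queries. This replaces the factor $m^2$ in both the classical and the incremental model, and leaves only an additive $O(k\log m)$ dependence on the variable ordering. With a SAT oracle, and with the larger width in place of $w$, the number of equivalence queries also falls to $c+d+1$.

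Two questions remain open. We do not know whether a polynomial-time learner can close the gap of $w\log(c+d)$ to the lower bound. We also do not know whether $O(c+d)$ equivalence queries suffice in polynomial time without a SAT oracle.
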